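\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\title{A Short Proof of a Bound for the \(\chi^2\) Distance in the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(n\geqslant 2\) independent random variables have zero mean and unit variance, and let \(\delta\) be their average \(\chi^2\) distance from the standard normal law. Zacharovas proved that the distance of their normalized sum from this law is at most \((\delta+C\delta^2)/(n-1)\) if \(\delta\leqslant 0.82\), and at most \((\delta+C_1\delta^2)/(n^2-1)\) if the variables are symmetric and \(\delta\leqslant 1.69\). We obtain both inequalities from one telescoping identity and one integral estimate. The proof allows larger thresholds, and in the symmetric case it reaches every threshold below the optimal one.
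\end{abstract}

\section{Introduction}
Let \(X_1,\ldots,X_n\) be independent, with \(\E X_j=0\) and \(\E X_j^2=1\), and put
\[
S_n=\frac{X_1+\cdots+X_n}{\sqrt n}.
\]
Write \(\varphi\) for the density of the standard normal law \(\N\). If \(Y\) has a density \(p\), we set
\[
\chi^2(Y,\N)=\int_{-\infty}^{\infty}\left(\frac{p(y)}{\varphi(y)}-1\right)^2\varphi(y)\,dy,
\]
and otherwise \(\chi^2(Y,\N)=\infty\). Convergence in this distance implies convergence in relative entropy and in total variation.

Rates of convergence of \(\chi^2(S_n,\N)\) go back to \cite{fomin}, who obtained the order \(1/n\) for a class of identically distributed summands. \cite{dm} treated certain summands for which \(p/\varphi\) is a polynomial. The identically distributed case was settled by \cite{bcg}: the distance tends to zero exactly when it is finite for some \(n\) and the subgaussian condition
\begin{equation}
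\label{subgaussian}
\E e^{tX_1}<e^{t^2}\qquad(t\neq0)
\end{equation}
holds. For summands with different distributions, the following bounds are known.

\begin{thm}[{\citealp[Theorem 1.2]{zach}}]
\label{thm_zach}
There are absolute constants \(C,C_1\) with the following property. Let \(X_1,\ldots,X_n\), \(n\geqslant2\), be independent with zero mean and unit variance, and let \(\delta=\frac1n\sum_{j=1}^n\chi^2(X_j,\N)\). If \(\delta\leqslant0.82\), then
\[
\chi^2(S_n,\N)\leqslant\frac{\delta+C\delta^2}{n-1}.
\]
If all \(X_j\) are symmetric and \(\delta\leqslant1.69\), then
\[
\chi^2(S_n,\N)\leqslant\frac{\delta+C_1\delta^2}{n^2-1}.
\]
\end{thm}

Our aim is to give a short proof of this theorem. To treat its two parts together, define
\[
K_3(x)=e^x-1-x-\frac{x^2}{2},\qquad K_4(x)=\cosh x-1-\frac{x^2}{2},
\]
and
\begin{equation}
\label{def_lambda}
\lambda_r=\inf_{x>0}\frac{(e^{x/2}-1)^2}{K_r(x)}\qquad(r=3,4).
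\end{equation}
The argument gives the following stronger statement.

\begin{thm}
\label{thm_main}
Let \(X_1,\ldots,X_n\), \(n\geqslant2\), be independent with zero mean and unit variance. Let \(r=3\), or let \(r=4\) and assume that all \(X_j\) are symmetric. If
\[
a:=\frac1n\sum_{j=1}^n\sqrt{\chi^2(X_j,\N)}\leqslant\theta\sqrt{\lambda_r}
\]
for some \(0<\theta<1\), then
\[
\chi^2(S_n,\N)\leqslant\frac{a^2+Aa^4}{n^{r-2}-1},
\qquad\text{where}\quad A=2\,(2r+1)!\left(\frac{2}{1-\theta}\right)^{2r+1}.
\]
\end{thm}

Since \(a^2\leqslant\delta\), Theorem \ref{thm_zach} follows from the bounds \(\lambda_3\geqslant7/8\) and \(\lambda_4\geqslant7/4\), which we check by hand. The numbers \(\lambda_r\) appear in \citet[Corollary 2.13]{zach} as sufficient thresholds for \eqref{subgaussian}. They are evaluated there as \(0.96116\ldots\) and \(1.97044\ldots\), but our proofs do not use these values. That paper also raises the problem of finding the best thresholds in Theorem \ref{thm_zach}. Proposition \ref{prop_sharp}, which is not needed for either theorem, solves it for symmetric summands: convergence can fail at \(\delta=\lambda_4\). We do not determine the best threshold without symmetry, and we make no attempt to keep \(A\) small.

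The original proof of Theorem \ref{thm_zach} derives a Stein-type recurrence for the moments \(\E H_k(S_n)\) of Hermite polynomials. It converts this into a recursive inequality for the distances, iterates over subsets of the summands and applies Maclaurin's inequality. The coefficients of the recursion are bounded in a technical appendix.

The work closest to ours is that of \cite{lll}. Their Theorem 3 expands \(\chi^2(S_n,\N)\) in powers of \(1/n\) to any fixed order when \(a\) is at most a constant smaller than \(\sqrt{15}/4\), or \(4/3\) in the symmetric case. It also allows conditional independence. They write the distance as an integral over the complex plane, using the norm of \cite{bargmann}, and truncate the Taylor series of the integrand. They then estimate a disc by Cauchy's coefficient bounds, treat its complement separately, and regroup the coefficients by means of cumulants. The remainder in their theorem is not asserted to vanish with \(\delta\), so that theorem as stated does not contain Theorem \ref{thm_zach}.

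We use the same integral, and the hypothesis on \(a\) in place of \(\delta\) is also theirs. Its Poisson counterpart was used earlier by \cite{zh}. The pointwise estimate in Lemma \ref{lem_pointwise} is the one in \citet[proof of Theorem 2.12]{zach}, taken at complex arguments. The simplification comes from expanding in the summands instead of in powers of the variable. The integrand involves a product \(\prod_j(1+g_j)\), and an elementary telescoping identity writes it as \(1+\sum_jg_j\) plus terms that each contain two factors \(g_ig_j\). These two factors supply the required power of \(n\), the quadratic dependence on \(\delta\), and integrability at infinity. No recurrence or truncation is needed, and the two cases differ only in the value of \(r\).

\section{Proofs}
\subsection{\(\chi^2\) distance as an integral over the complex plane}
The facts in this subsection are standard. The Hermite polynomials are defined by
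\begin{equation}
\label{gen}
e^{yz-z^2/2}=\sum_{k=0}^\infty H_k(y)\frac{z^k}{k!}.
\end{equation}
They form an orthogonal basis of \(L^2(\varphi)\), and \(\int H_k^2\varphi=k!\); see \cite{szego}. In particular, \eqref{gen} converges in \(L^2(\varphi)\) for every \(z\in\mathbb C\). If \(\chi^2(Y,\N)<\infty\), then \(p/\varphi\in L^2(\varphi)\). We may therefore integrate \eqref{gen} against \(p\), and apply Parseval's identity to \(p/\varphi\), to get
\begin{equation}
\label{def_g}
g_Y(z):=\E e^{zY-z^2/2}-1=\sum_{k=1}^\infty\frac{\E H_k(Y)}{k!}z^k,
\qquad
\chi^2(Y,\N)=\sum_{k=1}^\infty\frac{(\E H_k(Y))^2}{k!}.
\end{equation}

Let \(\mu\) be planar Lebesgue measure divided by \(\pi\), so that \(\int_{\mathbb C}h(|w|^2)\,d\mu(w)=\int_0^\infty h(x)\,dx\). For an entire function \(F(w)=\sum_kc_kw^k\), integration in polar coordinates gives
\begin{equation}
\label{norm}
\|F\|_n^2:=n\int_{\mathbb C}|F(w)|^2e^{-n|w|^2}\,d\mu(w)=\sum_{k=0}^\infty\frac{k!\,|c_k|^2}{n^k}.
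\end{equation}
Thus \(\chi^2(Y,\N)=\|g_Y\|_1^2\).

\begin{lem}
\label{lem_product}
If \(X_1,\ldots,X_n\) are independent and all \(\chi^2(X_j,\N)\) are finite, then \(\chi^2(S_n,\N)\) is finite and
\[
\sqrt{\chi^2(S_n,\N)}=\Bigl\|\prod_{j=1}^n(1+g_{X_j})-1\Bigr\|_n.
\]
\end{lem}
\begin{proof}
Let \(f_j\varphi\) be the density of \(X_j\), let \(Z_1,\ldots,Z_n\) be independent standard normal variables, and put \(Z=\sum_jZ_j/\sqrt n\). The density of \(S_n\) divided by \(\varphi\) is \(\E\bigl(\prod_jf_j(Z_j)\mid Z=y\bigr)\), which lies in \(L^2(\varphi)\) by Jensen's inequality. Hence \(\chi^2(S_n,\N)=\|g_{S_n}\|_1^2\). By independence, \(1+g_{S_n}(\sqrt n\,w)=\prod_j(1+g_{X_j}(w))\), and the substitution \(z=\sqrt n\,w\) finishes the proof.
\end{proof}

\subsection{Estimates for a single summand}
\begin{lem}
\label{lem_pointwise}
Let \(Y\) have zero mean, unit variance and \(\chi^2(Y,\N)<\infty\). Let \(r=3\), or let \(r=4\) and \(Y\) be symmetric. Then \(\|g_Y\|_n^2\leqslant n^{-r}\chi^2(Y,\N)\) for \(n\geqslant1\), and for every \(w\in\mathbb C\), with \(x=|w|^2\),
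\begin{equation}
\label{pointwise}
|g_Y(w)|^2\leqslant\chi^2(Y,\N)\,K_r(x)\leqslant\chi^2(Y,\N)\,e^x\min(1,x^r).
\end{equation}
\end{lem}
\begin{proof}
We have \(\E H_1(Y)=\E H_2(Y)=0\), and in the symmetric case \(\E H_k(Y)=0\) for all odd \(k\). So the series \eqref{def_g} run over \(k\in I_r\), where \(I_3=\{3,4,5,\ldots\}\) and \(I_4=\{4,6,8,\ldots\}\). The bound for the norm now follows from \eqref{norm}. Since \(K_r(x)=\sum_{k\in I_r}x^k/k!\), the first inequality in \eqref{pointwise} is the Cauchy--Schwarz inequality. The second holds because \(\sum_{k\geqslant r}x^k/k!\) is at most \(e^x\) and at most \(x^re^x\).
\end{proof}

\begin{lem}
\label{lem_lambda}
We have \(\lambda_3\geqslant7/8\) and \(\lambda_4\geqslant7/4\).
\end{lem}
The few lines needed to verify this are in Appendix \ref{appA}.

\subsection{Sums of independent random variables}
\begin{proof}[Proof of Theorem \ref{thm_main}]
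Write \(g_j=g_{X_j}\) and \(a_j=\sqrt{\chi^2(X_j,\N)}\), and number the variables so that \(a_1\leqslant\cdots\leqslant a_n\). Expand the product in Lemma \ref{lem_product} and group the terms of degree at least two according to their two largest indices \(i<j\). This gives
\begin{equation}
\label{telescope}
\prod_{j=1}^n(1+g_j)-1=\sum_{j=1}^ng_j+\sum_{i<j}g_ig_jP_i,
\qquad P_i=\prod_{k<i}(1+g_k).
\end{equation}

We first bound \(P_i\). Put \(x=|w|^2\) and \(c=(1-\theta)/2\). The hypothesis on \(a\), the definition \eqref{def_lambda} and the inequality \(1-e^{-x/2}\geqslant\frac14\min(x,1)\) yield
\[
1+a\sqrt{K_r(x)}\leqslant1+\theta(e^{x/2}-1)
=e^{x/2}\bigl(1-2c(1-e^{-x/2})\bigr)\leqslant e^{(x-c\min(x,1))/2}.
\]
The product \(P_i\) in \eqref{telescope} has at most \(n-2\) factors. By our ordering, the corresponding numbers \(a_k\) have average at most \(a\). Hence \eqref{pointwise} and the inequality of arithmetic and geometric means give
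\[
|P_i(w)|^2\leqslant\bigl(1+a\sqrt{K_r(x)}\bigr)^{2(n-2)}
\leqslant e^{(n-2)(x-c\min(x,1))}
\leqslant e^{1+(n-2)x}\bigl(e^{-cnx}+e^{-cn}\bigr),
\]
where the last step uses \(2c\leqslant1\). Consequently
\[
\|g_ig_jP_i\|_n^2\leqslant en\int_{\mathbb C}\bigl(|g_i|^2e^{-x}\bigr)\bigl(|g_j|^2e^{-x}\bigr)\bigl(e^{-cnx}+e^{-cn}\bigr)\,d\mu.
\]
In the term with \(e^{-cnx}\), bound the first two factors by \(a_i^2x^r\) and \(a_j^2x^r\), using \eqref{pointwise}. In the term with \(e^{-cn}\), bound the first factor by \(a_i^2\) and note that the second has integral \(\|g_j\|_1^2=a_j^2\). Since \(e^{-cn}\leqslant(2r+1)!/(cn)^{2r+1}\) and \(e<4\), we obtain
\begin{equation}
\label{pair}
\|g_ig_jP_i\|_n^2\leqslant en\,a_i^2a_j^2\left(\frac{(2r)!}{(cn)^{2r+1}}+e^{-cn}\right)
\leqslant\frac{4A\,a_i^2a_j^2}{n^{2r}}.
\end{equation}

Now apply the triangle inequality to \eqref{telescope}. Lemma \ref{lem_pointwise} gives \(\|g_j\|_n\leqslant n^{-r/2}a_j\), and \(2\sum_{i<j}a_ia_j\leqslant n^2a^2\). With \(N=n^{r-2}\), Lemma \ref{lem_product} and \eqref{pair} therefore give
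\[
\sqrt{\chi^2(S_n,\N)}\leqslant\frac{a}{\sqrt N}+\frac{\sqrt A\,a^2}{N}.
\]
Finally, \((u+v)^2\leqslant\frac{N}{N-1}u^2+Nv^2\) by the Cauchy--Schwarz inequality, so
\[
\chi^2(S_n,\N)\leqslant\frac{a^2}{N-1}+\frac{Aa^4}{N}\leqslant\frac{a^2+Aa^4}{N-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_zach}]
We have \(a^2\leqslant\delta\). Moreover, \(0.82<0.99^2\cdot\frac78\) and \(1.69<0.99^2\cdot\frac74\). By Lemma \ref{lem_lambda}, Theorem \ref{thm_main} applies with \(\theta=0.99\), taking \(r=3\) for the first assertion and \(r=4\) for the second.
\end{proof}

\subsection{The subgaussian condition and the optimal symmetric threshold}
By Theorem \ref{thm_main}, the number \(1.69\) in Theorem \ref{thm_zach} can be replaced by any number smaller than \(\lambda_4\). It cannot be replaced by \(\lambda_4\) itself, because the case of equality in the Cauchy--Schwarz bound \eqref{pointwise} turns out to be a probability distribution.

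\begin{prop}
\label{prop_sharp}
There is a symmetric random variable \(Y\) with unit variance and \(\chi^2(Y,\N)=\lambda_4\) such that \(\E e^{tY}=e^{t^2}\) for some \(t>0\). The normalized sums of its independent copies satisfy \(\chi^2(S_n,\N)\geqslant\lambda_4\) for all \(n\).
\end{prop}
\begin{proof}
Let \(\rho(x)=(e^{x/2}-1)^2/K_4(x)\). Direct calculation gives \(\rho(x)-2=x^2(1-u(x))/K_4(x)\), where
\[
u(x)=\frac{2e^{x/2}+e^{-x}-3}{x^2}=\int_0^1(1-s)\left(\tfrac12e^{sx/2}+e^{-sx}\right)ds.
\]
The function \(u\) is convex, \(u(0)=3/4\), \(u(5)<22/25\), and \(u(x)\to\infty\) as \(x\to\infty\). So \(\rho>2\) on \((0,5]\), while \(\rho(x)\) tends to \(2\) from below at infinity. It follows that \(\lambda_4=\rho(x_0)<2\) for some \(x_0>5\).

Put \(t=\sqrt{x_0}\), \(b=e^{x_0/2}\), \(\varepsilon=(b-1)/K_4(x_0)=\lambda_4/(b-1)\), and
\[
h(y)=\sum_{k\in I_4}H_k(y)\frac{t^k}{k!}=\frac{\cosh ty}{b}-1-\frac{x_0}{2}(y^2-1).
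\]
We claim that \(1+\varepsilon h>0\). With \(s=t|y|/2\), the inequalities \(\lambda_4<2\), \(\cosh ty\geqslant e^{2s}/2\) and \(x_0>5\) give
\[
\frac1\varepsilon+h(y)\geqslant\frac b2+\frac{e^{2s}}{2b}-2s^2+\frac{x_0-3}{2}\geqslant e^s-2s^2+1.
\]
The last expression is positive at \(s=0\) and for large \(s\). At a critical point \(e^s=4s\), which forces \(0<s<2.2\), since \(e^s/s\) increases for \(s\geqslant1\) and \(e^{2.2}>8.8\). Its value there is \(3-2(s-1)^2>0\). This proves the claim.

As \(h\) is even and orthogonal to \(H_0\) and \(H_2\), the function \((1+\varepsilon h)\varphi\) is the density of a symmetric variable \(Y\) with unit variance. We have \(\E H_k(Y)=\varepsilon t^k\) for \(k\in I_4\), so \eqref{def_g} gives
\[
\chi^2(Y,\N)=\varepsilon^2K_4(x_0)=\lambda_4,\qquad g_Y(t)=\varepsilon K_4(x_0)=b-1.
\]
The second identity says that \(\E e^{tY}=e^{t^2}\). For independent copies of \(Y\) it implies \(g_{S_n}(t\sqrt n)=e^{nx_0/2}-1\). Applying \eqref{pointwise} to \(S_n\) at this point, we conclude that \(\chi^2(S_n,\N)\geqslant\rho(nx_0)\geqslant\lambda_4\).
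\end{proof}

In particular, the symmetric threshold for \eqref{subgaussian} in \citet[Corollary 2.13]{zach} is also optimal. The construction does not carry over to \(r=3\), since the corresponding function \(h(y)\) tends to \(-\infty\) as \(y\to-\infty\).

\appendix
\section{Appendix: Lower bounds for \(\lambda_r\)}
\label{appA}
\begin{proof}[Proof of Lemma \ref{lem_lambda}]
For \(x>0\), expansion in powers of \(x\) gives
\[
(e^{x/2}-1)^2-\frac78K_3(x)=\frac{x^2}{4}+\sum_{k\geqslant3}\left(\frac18-2^{1-k}\right)\frac{x^k}{k!}
\geqslant\frac{x^2}{4}-\frac{x^3}{48}+\frac{x^5}{1920}.
\]
The negative term is dominated by the first term if \(x\leqslant12\), and by the last if \(x\geqslant12\). Hence \(\lambda_3\geqslant7/8\). Also,
\[
K_3(x)-2K_4(x)=1-x+\frac{x^2}{2}-e^{-x}\geqslant0,
\]
so \(\lambda_4\geqslant2\lambda_3\geqslant7/4\).
\end{proof}

\end{document}
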